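# A Short Convergence Proof for the Subgradient-Type Extrapolation Cyclic Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Promsinchai and Nimana proved that their subgradient-type extrapolation cyclic method converges in norm to the solution of a strongly monotone equilibrium problem over the common fixed points of finitely many cutters. We give a short, self-contained proof under the same conditions: the problem has a solution, the cutters satisfy the demi-closedness principle, the bifunction is convex and subdifferentiable in its second argument with diagonal subgradients bounded on bounded sets, and the step sizes obey the original rules. The proof rests on one inequality for the search direction, valid on the whole Hilbert space. Boundedness and convergence of the iterates then follow from a single recursion, with no case analysis on the behavior of the sequence.

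**Keywords:** cutter; equilibrium problem; fixed point; strong convergence; subgradient method

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. This paper concerns the following problem.

**Problem 1 (BEP).** *Given cutters $T_1,\dots,T_m:\mathcal H\to\mathcal H$ with $C:=\bigcap_{i=1}^m\operatorname{Fix}T_i\neq\emptyset$, and a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ that vanishes on the diagonal, find $x^*\in C$ such that*
$$f(x^*,z)\ge0\qquad\text{for all }z\in C.$$

Iiduka and Yamada [1] and Thuy and Hai [2] developed subgradient methods for equilibrium problems constrained by the fixed points of a firmly nonexpansive or a nonexpansive mapping, respectively. For finding a point of $C$, Cegielski and Censor [3] extrapolated a cyclic sweep through the cutters. With
$$S_0:=Id,\qquad S_i:=T_iS_{i-1}\quad(1\le i\le m),\qquad T:=S_m,$$
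their step-size function is
$$\sigma(x):=\begin{cases}\dfrac{\sum_{i=1}^m\langle Tx-S_{i-1}x,\;S_ix-S_{i-1}x\rangle}{\|Tx-x\|^2},&x\notin C,\\[2mm] 1,&x\in C.\end{cases}\tag{1}$$

Promsinchai and Nimana [4] combined the schemes of [2,3] and proved strong convergence to the solution of **BEP** [4] (Theorem 1). Theirs is the only proof of this theorem known to us. It quotes four lemmas, proves three more, and uses the two-case technique of Maingé [5] twice, on different auxiliary sequences: first for boundedness and then for convergence.

Shorter arguments are known for related iterations. Saejung and Yotkaew [6] packaged the two cases in a lemma on real sequences. Alternatively, one can divide the fixed-point residual by the vanishing parameter and absorb the quotient into the error term of Xu's recursion [7]. We recall this device from work on split problems, such as that of Yao, Liou and Postolache [8]. Its recent form in Sulaver [9] (Lemma 2.2) is the closest precedent for our argument. That lemma requires an error term that is bounded above, which [9] obtains by first bounding the iterates through a contraction estimate. The hypotheses of [4] supply no such estimate, since the subgradients need not even depend continuously on the point. Moreover, the steps in [4] are normalized, and the divergence of their sum is itself deduced from boundedness. A direct use of these tools therefore leaves a separate boundedness proof to be done.

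In this paper, we remove both case analyses together with the separate boundedness proof. We spend only half of the strong monotonicity on contracting the error. The other half confines to a fixed ball every point at which the desired descent inequality could fail. A compactness argument, of the kind classical for exterior penalty methods [10], then gives the inequality on all of $\mathcal H$, before anything is known about the iterates.

Section 2 contains the definitions and an elementary estimate for the extrapolated step. Section 3 states the method and proves the theorem. Section 4 shows that the existence of a solution, which [4] presupposes, does not follow from the other hypotheses. Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Only two textbook facts are used without proof [11]: every bounded sequence in $\mathcal H$ has a weakly convergent subsequence, and every convex lower semicontinuous $h:\mathcal H\to\mathbb R$ satisfies $h(z)\le\liminf_k h(y^k)$ whenever $y^k\rightharpoonup z$.

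**Definition 1.** *An operator $U:\mathcal H\to\mathcal H$ with $\operatorname{Fix}U:=\{x:Ux=x\}\ne\emptyset$*

(i) *is a cutter if $\langle x-Ux,z-Ux\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$;*

(ii) *satisfies the demi-closedness (DC) principle if $y^k\rightharpoonup z$ and $Uy^k-y^k\to0$ imply $z\in\operatorname{Fix}U$.*

Since $f(x,x)=0$, the diagonal subdifferential $\partial_2f(x,x):=\partial f(x,\cdot)(x)$ is
$$\partial_2f(x,x)=\{w\in\mathcal H: f(x,y)\ge\langle w,y-x\rangle\ \text{ for all }y\in\mathcal H\}.\tag{2}$$
We denote the extrapolated step and the residual of a sweep by
$$g(x):=\sigma(x)(x-Tx),\qquad r(x):=\sum_{i=1}^m\|S_ix-S_{i-1}x\|^2 .$$

The next estimates go back to Cegielski and Censor [3]. We prove them directly from the definition of a cutter.

**Lemma 1.** *The function $\sigma$ is well defined, and for all $x\in\mathcal H$ and $z\in C$,*
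$$\langle g(x),x-z\rangle\ge\tfrac14 r(x)\qquad\text{and}\qquad\|g(x)\|\le\|x-z\|.$$

**Proof.** On $C$ both $g$ and $r$ vanish, so let $x\notin C$. Then $r(x)>0$, since otherwise $S_ix=x$, and hence $T_ix=x$, for every $i$. Put $u_i:=S_{i-1}x-S_ix$ and $u:=\sum_iu_i=x-Tx$. The cutter inequality for $T_i$ at $S_{i-1}x$ gives
$$\langle u_i,x-z\rangle\ge\langle u_i,x-S_ix\rangle=\langle u_i,u_1+\dots+u_i\rangle .$$
Summing over $i$, we get
$$\langle u,x-z\rangle\ \ge\ q:=\sum_{1\le j\le i\le m}\langle u_i,u_j\rangle=\tfrac12\big(\|u\|^2+r(x)\big)>0 .$$
In particular, $u\ne0$. The numerator in (1) is $\sum_i\langle u_i+\dots+u_m,u_i\rangle=q$, so $\sigma(x)=q/\|u\|^2\ge\frac12$. Hence $\langle g(x),x-z\rangle\ge q/2\ge r(x)/4$, and the Cauchy–Schwarz inequality gives $\|g(x)\|=q/\|u\|\le\|x-z\|$. $\square$

## 3. The Algorithm and Its Convergence Proof

We begin with the method and the hypotheses of [4], in our notation.

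---

**Algorithm 1:** Subgradient-type extrapolation cyclic method [4]

**Initialization:** Take $x^1\in\mathcal H$, $\mu>0$, and positive sequences $\{\alpha_n\}_{n=1}^\infty$ and $\{\lambda_n\}_{n=1}^\infty$.

**Step 1.** Evaluate $g(x^n)=\sigma(x^n)(x^n-Tx^n)$ by means of (1).

**Step 2.** Select any $w^n\in\partial_2f(x^n,x^n)$ and set
$$d^n:=g(x^n)+\alpha_nw^n,\qquad\eta_n:=\max\{\mu,\|d^n\|\},\qquad x^{n+1}:=x^n-\frac{\lambda_n}{\eta_n}d^n .$$
Increase $n$ by one and return to **Step 1**.

---

**Assumption 1.**

*(A1) There is $\rho>0$ with $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in\mathcal H$.*

*(A2) Every function $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $\mathcal H$.*

*(A3) The mapping $x\mapsto\partial_2f(x,x)$ sends bounded sets to bounded sets.*

*(A4) $\sum_n\lambda_n=\infty$, $\ \sum_n\lambda_n^2<\infty$, $\ \sum_n\alpha_n\lambda_n=\infty$, and $\alpha_n\to0$.*

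The key lemma concerns the search direction at an arbitrary point of $\mathcal H$.

**Lemma 2.** *Suppose that (A1) and (A2) hold, that each $T_i$ satisfies the DC principle, and that $x^*$ solves **BEP**. For every $\varepsilon>0$ there is $\bar\alpha>0$ such that*
$$2\langle g(x)+\alpha w,\;x-x^*\rangle\ \ge\ \rho\alpha\big(\|x-x^*\|^2-\varepsilon\big)\tag{3}$$
*for all $\alpha\in(0,\bar\alpha]$, $x\in\mathcal H$ and $w\in\partial_2f(x,x)$.*

**Proof.** Otherwise, for some $\varepsilon>0$, inequality (3) fails along a sequence $(\alpha,x,w)=(\beta_k,y^k,v^k)$ with $0<\beta_k\to0$. Put $e_k:=\|y^k-x^*\|$. By (2) and (A1),
$$\langle v^k,y^k-x^*\rangle\ge-f(y^k,x^*)\ge\rho e_k^2+f(x^*,y^k).$$
Inserting this and Lemma 1 into the negation of (3), and dividing by $\beta_k$, we obtain
$$\frac{r(y^k)}{2\beta_k}+\rho e_k^2+2f(x^*,y^k)<-\rho\varepsilon .\tag{4}$$
Fix $w^*\in\partial_2f(x^*,x^*)$. Then $f(x^*,y^k)\ge-\|w^*\|e_k$ by (2), so
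$$\frac{r(y^k)}{2\beta_k}+\rho e_k^2\le2\|w^*\|e_k .$$
This gives first $e_k\le2\|w^*\|/\rho$, and then $r(y^k)\le8\beta_k\|w^*\|^2/\rho\to0$.

Pass to a subsequence with $y^k\rightharpoonup z$. Since $r(y^k)\to0$, for each $i$ we have $S_{i-1}y^k\rightharpoonup z$ and $T_iS_{i-1}y^k-S_{i-1}y^k\to0$. Thus $z\in C$ by the DC principle. As $x^*$ solves **BEP**, (A2) and (4) yield
$$0\le f(x^*,z)\le\liminf_{k\to\infty}f(x^*,y^k)\le-\rho\varepsilon/2,$$
a contradiction. $\square$

The theorem of Promsinchai and Nimana now follows by iterating (3).

**Theorem 1** ([4] (Theorem 1))**.** *Suppose that Assumption 1 holds and that each $T_i$ satisfies the DC principle. Let $x^*$ be a solution of **BEP**. Then $x^*$ is the only solution, and every sequence $\{x^n\}_{n=1}^\infty$ generated by Algorithm 1 converges strongly to $x^*$.*

**Proof.** Put $a_n:=\|x^n-x^*\|^2$ and $\gamma_n:=\rho\alpha_n\lambda_n/\eta_n$, so that $0<\gamma_n\le\rho\alpha_n\lambda_n/\mu\to0$. Fix $\varepsilon>0$ and take $\bar\alpha$ from Lemma 2. By (A4), there is $N$ such that $\sum_{k\ge N}\lambda_k^2\le\varepsilon$ and such that $\alpha_n\le\bar\alpha$ and $\gamma_n\le1$ for all $n\ge N$. For these $n$, the bound $\|d^n\|\le\eta_n$ and (3) give
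$$a_{n+1}-\varepsilon\ \le\ a_n-\varepsilon-\frac{2\lambda_n}{\eta_n}\langle d^n,x^n-x^*\rangle+\lambda_n^2\ \le\ (1-\gamma_n)(a_n-\varepsilon)+\lambda_n^2 .$$
Since $0\le1-\gamma_n\le1$, induction yields, for $n\ge N$,
$$a_n\ \le\ \varepsilon+a_N\prod_{k=N}^{n-1}(1-\gamma_k)+\sum_{k=N}^{n-1}\lambda_k^2\ \le\ 2\varepsilon+a_N\exp\Big(-\sum_{k=N}^{n-1}\gamma_k\Big).\tag{5}$$

In particular, $\{x^n\}$ is bounded, and so is $\{w^n\}$ by (A3). Lemma 1 gives $\|d^n\|\le\|x^n-x^*\|+\alpha_n\|w^n\|$, so $\{\eta_n\}$ is bounded too. Hence $\sum_n\gamma_n=\infty$ by (A4), and (5) shows that $\limsup_n a_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, $x^n\to x^*$. The argument applies to any solution, and a sequence has only one limit, so the solution is unique. $\square$

**Remark 1.** *The induction leading to (5) is the standard proof of Xu's lemma [7]. We write it out because (5) is used twice: it gives boundedness before $\sum_n\gamma_n=\infty$ is known, and convergence afterwards.*

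**Remark 2.** *Strong monotonicity contributes $2\rho\alpha\|x-x^*\|^2$ to the left side of (3), and only half of this is kept on the right. The remainder is the term $\rho e_k^2$ in (4). It takes the place of the prior boundedness of the iterates used in [4] and [9].*

## 4. An Example on Solvability

The statement and the proof of [4] (Theorem 1) refer to the unique solution of **BEP**, and so presuppose that it exists. Theorem 1 makes this explicit. The following example shows that no version of the theorem can derive existence from the remaining hypotheses.

Take $\mathcal H=\mathbb R$, $m=1$ and $T_1=Id$, which is a cutter satisfying the DC principle. Let
$$f(x,y):=F(x)(y-x),\qquad F(x):=\begin{cases}x+1,&x\ge0,\\x-1,&x<0.\end{cases}$$
Because $F-Id$ is nondecreasing,
$$f(x,y)+f(y,x)=-(F(x)-F(y))(x-y)\le-(x-y)^2,$$
so (A1) holds. Each $f(x,\cdot)$ is affine and $\partial_2f(x,x)=\{F(x)\}$, so (A2) and (A3) hold as well. Since $C=\mathbb R$, a solution of **BEP** would be a zero of $F$, and $F$ has none.

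## 5. Conclusions

We have reproved the strong convergence theorem of [4] for the same algorithm and under the same hypotheses. The proof consists of a summation of the cutter inequalities, one weak compactness argument and one scalar recursion. Since the descent inequality (3) holds on the whole space, it needs neither Maingé's lemma, nor a quasi-Fejér convergence lemma, nor a preliminary proof that the iterates are bounded.

## References

1. Iiduka, H.; Yamada, I. A subgradient-type method for the equilibrium problem over the fixed point set and its applications. *Optimization* **2009**, *58*, 251–261.
2. Thuy, L.Q.; Hai, T.N. A projected subgradient algorithm for bilevel equilibrium problems and applications. *J. Optim. Theory Appl.* **2017**, *175*, 411–431.
3. Cegielski, A.; Censor, Y. Extrapolation and local acceleration of an iterative process for common fixed point problems. *J. Math. Anal. Appl.* **2012**, *394*, 809–818.
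4. Promsinchai, P.; Nimana, N. A subgradient-type extrapolation cyclic method for solving an equilibrium problem over the common fixed-point sets. *Symmetry* **2022**, *14*, 992.
5. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
6. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
7. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
8. Yao, Y.; Liou, Y.C.; Postolache, M. Self-adaptive algorithms for the split problem of the demicontractive operators. *Optimization* **2018**, *67*, 1309–1319.
9. Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
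10. Fiacco, A.V.; McCormick, G.P. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*; Wiley: New York, NY, USA, 1968.
11. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
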